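# Sharp Approximation Rates and a Smoothness Threshold for the Hierarchical RBF-SKAN in Random Field Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In this manuscript, we determine how accurately the hierarchical radial-basis-function stochastic Kolmogorov–Arnold network (RBF-SKAN) of Xia and Shen can approximate a random field on $[0,1]^d$. This network computes $m$ features of its input, multiplies them by uniform noise, and passes only the products to a second module. Let $B$ bound its widths and parameters. For Lipschitz random fields, the worst-case Wasserstein-2 error is of order $(\log B)^{-m/d}$. For fields with positive densities having $s$ derivatives in the input, let $\kappa=\max\{d/s-1,\,d-m\}$. When $\kappa>0$, the error is $(\log B)^{-m/\kappa}$ up to powers of $\log\log B$. It decays polynomially in $B$ exactly when $s\ge d$ and $m\ge d$. We also find the number of features that networks of polynomial size require, including its leading constant.

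## Highlights

- One noisy feature suffices for universal approximation in the integrated $W_2$ error. Uniform approximation requires exactly $d$.
- For every fixed number of features, we decide whether convergence is logarithmic or polynomial, and find the exponent in the logarithmic case.
- Polynomial convergence with a fixed number of features requires $d$ derivatives of the density.

## 1. Introduction

Stochastic neural networks represent a random field $y_x$ by transforming an input $x$ together with internal noise. Their universal approximation properties are usually derived by writing $y_x$ as a function of $x$ and an independent random variable, and then approximating that function (Zhou et al., 2021; Sharma et al., 2023). This argument needs an uncorrupted copy of $x$ inside the network. For example, the recent criterion of Linhard and Filippone (2026) asks for $d$ deterministic units in the first layer.

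The hierarchical RBF-SKAN of Xia and Shen (2026) keeps no such copy. Its second module sees only products $\phi_i(x)w_{i,k}$, where the $\phi_i$ are learned features and the $w_{i,k}$ are uniform on $(0,1)$. The relative size of this noise cannot be trained. Xia and Shen give a qualitative universal approximation theorem. Their construction assigns a feature to every cell of a grid, so it uses at least of order $\varepsilon^{-d}$ features for accuracy $\varepsilon$. They regard quantitative estimates as dependent on the input distribution. To our knowledge, no rates or lower bounds are known for this architecture.

In this work, we ask how many features are needed, and what is lost by using only a few. Our contributions are the following.

- We obtain upper and lower bounds with matching exponents for every fixed number of features, and identify the threshold for polynomial convergence. The upper bounds hold for every input distribution with the same constants.
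- For Lipschitz fields, we show that networks of size polynomial in $1/\varepsilon$ need $(d+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$ features, and that this many suffice. For positive densities of smoothness $s<d$, the constant $d$ becomes $d/s-1$. For $s\ge d$, exactly $d$ features are needed.
- We show that approximation uniformly in $x$ is possible if and only if there are at least $d$ features.

Two of our tools have close precedents. Inverting multiplicative uniform noise by a first-order differential operator goes back to Khinchin (1938). Lou, Bresler and Pananjady (2024) use such an inverse to turn an exponential location observation into a sample from another smooth family. Distributing the digits of a number among noisy channels is a known method of analog coding (Santhi and Vardy, 2006; Taherzadeh and Khandani, 2008), and our exponent $m/d$ is the counterpart of their bandwidth exponent. The main new steps concern smooth densities: a multiscale combination of these two tools, and a matching lower bound that allows the features to depend on the target.

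Section 2 states the results, Section 3 illustrates them, and Section 4 discusses what remains open. The proofs are in the appendices.

## 2. Approximation ability of the hierarchical RBF-SKAN with few features

### 2.1 The network and the random field models

Let $\Omega=[0,1]^d$. An *edge function* has the form

$$
t\mapsto \alpha_0+\sum_{j=1}^{\ell}\alpha_j\exp\big(-\beta_j^2(t-c_j)^2\big).
$$

A *block* with $a$ inputs is a map each of whose outputs has the form $\sum_{q=0}^{2a}\Phi_q\big(\sum_{p=1}^a\phi_{q,p}(z_p)\big)$, with edge functions $\Phi_q,\phi_{q,p}$. A *module* is a composition of at most $b_0$ blocks, each possibly with a dense linear layer and a ResNet connection. The number $b_0\ge1$ is arbitrary but fixed.

**Definition 1.** An RBF-SKAN with $m$ features consists of modules $\phi:\Omega\to\mathbb R^m$ and $G:\mathbb R^{mn}\to\mathbb R^n$. Its output is

$$
\hat y_x=G\big((\phi_i(x)\,w_{i,k})_{i\le m,\;k\le n}\big),\qquad w_{i,k}\ \text{i.i.d. }\mathcal U(0,1),
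$$

and $\hat f_x$ denotes the law of $\hat y_x$. The scales $\beta_j$ in $G$ may be random, independently of $w$ and $x$. The network has *size at most* $B\ge2$ if $\ell$, the number of outputs of each block and linear layer, and the absolute values of all parameters are at most $B$.

This is the architecture specified in the caption of Fig. 2 of Xia and Shen (2026), where $m$ is called $n_2$. Their Appendix B uses a formula in which the features multiply the outputs of separate samplers. We do not rely on that formula or on their theorem.

**Assumption 2.1.** Fix $L\ge2$ and $s>0$. The target laws $f_x$ are supported in $[0,1]^n$, and the field belongs to one of two classes.

1. The class $\mathcal L$ consists of fields with $W_2(f_x,f_{x'})\le L|x-x'|$.
2. The class $\mathcal H^s$ consists of fields with densities $f(x,y)\ge1/L$ such that $\|f(\cdot,y)\|_{C^s(\Omega)}\le L$ for every $y\in[0,1]^n$.

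For $s=j+\beta$ with $j$ an integer and $0<\beta\le1$, the $C^s$ norm is the maximum of the sup norms of the derivatives of order at most $j$ and the $\beta$-Hölder constants of those of order $j$. The class $\mathcal L$ is the one considered by Xia and Shen. Using their integrated error, we define

$$
\mathcal E(\mathcal F;m,B)=\sup_{f\in\mathcal F}\ \sup_\nu\ \inf_{\hat f}\Big(\int_\Omega W_2^2(f_x,\hat f_x)\,\nu(dx)\Big)^{1/2}.
$$

Here $\nu$ ranges over all Borel probability measures on $\Omega$. The infimum is over networks with at most $m$ features and size at most $B$. Requiring densities in $\mathcal L$ would not change $\mathcal E$: replace $y_x$ by $(1-\eta)y_x+\eta U$, with $U$ independent and uniform on $[0,1]^n$, and let $\eta\to0$.

Positive constants $c,C$ may depend on $d,n,s,L,b_0$ and, unless stated otherwise, on $m$.

### 2.2 Approximation rates for a fixed number of features

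**Theorem 2.1.** Fix $m\ge1$ and put $\kappa=\max\{d/s-1,\ d-m\}$. The following hold for all sufficiently large $B$.

(i) For Lipschitz fields,

$$
c(\log B)^{-m/d}\le\mathcal E(\mathcal L;m,B)\le C(\log B)^{-m/d}.
$$

(ii) If $s<d$ or $m<d$, so that $\kappa>0$, then

$$
\frac{(\log B)^{-m/\kappa}}{(\log\log B)^{C}}\le\mathcal E(\mathcal H^s;m,B)\le(\log B)^{-m/\kappa}(\log\log B)^C .
$$

(iii) If $s\ge d$ and $m\ge d$, then $\mathcal E(\mathcal H^s;m,B)\le B^{-c}$.

The upper bounds need only one block per module and deterministic scales. The lower bounds hold with $\nu$ equal to Lebesgue measure.

The proof is given in Appendices A–C. Part (i) with $m=1$ gives the conclusion of Theorem 2.2 of Xia and Shen with a single feature and an explicit rate. The lower bounds use only that $\sup|\phi|$ and the Lipschitz constant of $G$ are polynomial in $B$, so they also apply to other activation functions.

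We explain the exponents informally. A feature $e^{-t}$ is observed on the logarithmic scale as $t+E$, where $E$ is a standard exponential variable. A network of size $B$ can use a range of $t$ of length $A\asymp\log B$. For bounded Lipschitz $U$,

$$
\mathbb E\big[U(t+E)-U'(t+E)\big]=U(t). \tag{1}
$$

Hence the second module can cancel the noise in law, provided the corrected density remains nonnegative. This costs one derivative per feature.

There are two obstructions at accuracy $\gamma$. First, the second module receives about $(A/\gamma)^m$ distinguishable laws, while the target may contain $\gamma^{-d}$. This gives the term $d-m$. Second, the received laws lie near a linear space of dimension about $A^m/\gamma$, while the target may contain $\gamma^{-d/s}$ independent bumps. This gives the term $d/s-1$.

### 2.3 The number of features for polynomial size and for uniform approximation

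Let $m_\alpha(\mathcal F,\varepsilon)$ be the least $m\ge1$ such that $\mathcal E(\mathcal F;m,\varepsilon^{-\alpha})\le\varepsilon$.

**Theorem 2.2.** There is $\alpha_*=\alpha_*(d,n,s)\ge1$ such that the following holds for every fixed $\alpha\ge\alpha_*$. As $\varepsilon\to0$, with $\tau=\log(1/\varepsilon)$,

$$
m_\alpha(\mathcal L,\varepsilon)\sim d\,\frac{\tau}{\log\tau},\qquad
m_\alpha(\mathcal H^s,\varepsilon)\sim\Big(\frac ds-1\Big)\frac{\tau}{\log\tau}\quad(s<d).
$$

If $s\ge d$, then $m_\alpha(\mathcal H^s,\varepsilon)=d$ for all small $\varepsilon$.

**Theorem 2.3.** If $m<d$, some field in $\mathcal L\cap\mathcal H^s$ satisfies $\sup_xW_2(f_x,\hat f_x)\ge c$ for every network with $m$ features, whatever its size. If $m=d$ and $B$ is large, networks of size $B$ achieve uniform error at most $C/\log B$ on $\mathcal L$, and at most $B^{-c}$ on $\mathcal H^s$ for $s\ge d$.

The proofs are given in Appendices D and E.

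## 3. Analytical examples

**Example 1.** Let $d=n=1$ and $y_x=x$. This is the field used in Appendix C.1. Although it is deterministic and linear, its best error with $m$ features under Lebesgue measure is of order $(\log B)^{-m}$.

**Example 2.** Let $d=n=1$ and $f(x,y)=1+\frac x2\sin2\pi y$. Use the single feature $e^{-x}$ and put $Z=-\log(e^{-x}w)$. Given $Z$, sample from the density $1+\frac12k(Z)\sin2\pi y$, where $k(Z)=Z-1$ for $Z<1$ and $k(Z)=1$ otherwise. By Eq. (1) with $U(t)=\min(t,1)$ on $[0,\infty)$, the sample has exactly the law $f_x$. By Theorem 2.1(iii), networks approximate this field at a polynomial rate, in contrast with Example 1.

**Example 3.** For $d=4$, Theorem 2.1 gives the following exponents of $1/\log B$.

| Class | $m=1$ | $m=2$ | $m=3$ | $m=4$ | $m=5$ |
|---|---|---|---|---|---|
| $\mathcal L$ | 1/4 | 1/2 | 3/4 | 1 | 5/4 |
| $\mathcal H^1$ | 1/3 | 2/3 | 1 | 4/3 | 5/3 |
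| $\mathcal H^2$ | 1/3 | 1 | 3 | 4 | 5 |
| $\mathcal H^4$ | 1/3 | 1 | 3 | polynomial rate | polynomial rate |

## 4. Summary and conclusion

We determined the cost of passing the input of a hierarchical RBF-SKAN through multiplicative uniform noise. With a fixed number of features, worst-case convergence on the classes considered is logarithmic in the network size, unless the density has $d$ derivatives and there are at least $d$ features. In the less smooth cases, slightly fewer than logarithmically many features restore polynomial size.

Several questions remain. We have not determined the power of $\log\log B$ in Theorem 2.1(ii), the best exponent in Theorem 2.1(iii), or the sharp uniform rates for $m>d$. Our results are asymptotic approximation statements. They do not address training, or the performance of the small networks tested by Xia and Shen.

# Appendix

## A. Realizing finite sampling schemes by networks

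Constants in this appendix depend only on $d$ and $n$. We use two standard facts. The function $W_2^2$ is jointly convex under mixtures. Two laws on $[-2,2]^n$ that can be coupled to agree with probability $1-\delta^2$ are within $4\sqrt n\,\delta$ in $W_2$.

**Lemma A.1.** Let $T\ge1$, and let $g:\mathbb R\to[-T,T]$ be $T$-Lipschitz and vanish outside $[-T,T]$. Then $g$ is uniformly within $1/T$ of an edge function with $\ell\le25T^5$ and parameters bounded by $2T^2$.

*Proof.* Put $\sigma=1/(2T^2)$, $h=1/(12T^4)$ and $\chi(t)=(\sigma\sqrt\pi)^{-1}e^{-t^2/\sigma^2}$. Then $|g*\chi-g|\le T\sigma=1/(2T)$. The Riemann sum $h\sum_{j\in\mathbb Z}g(jh)\chi(t-jh)$ differs from $g*\chi(t)$ by at most $h$ times the total variation of $g(\cdot)\chi(t-\cdot)$. This is at most $3hT/\sigma=1/(2T)$. The sum is the required edge function. ∎

The next lemma uses Kolmogorov's (1957) device of numbering cells by an additive function.

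**Lemma A.2.** Let $F:[0,1]^a\to[0,1]^b$ be constant on the cells of a product partition into $M$ boxes, and let $0<\eta\le1/2$. There is a block of size at most $(abM/\eta)^C$ with all values in $[-2,2]^b$. It is within $\eta$ of $F$, coordinatewise, at every point whose coordinates are at distance at least $\eta$ from the interior breakpoints.

*Proof.* Number the cells $0,\dots,M-1$ in mixed radix. The number of the cell containing $z$ is then $\sum_p\iota_p(z_p)$, for step functions $0\le\iota_p<M$. Extend $\iota_p$ constantly to $[-1,2]$ and by zero beyond. Let $g_p(t)$ be its average over $[t-\eta,t+\eta]$. Then $g_p$ is $M/\eta$-Lipschitz and equals $\iota_p$ at the points in question.

For each output, let $\Phi$ interpolate the values of $F$ linearly between the integers $0,\dots,M-1$ and vanish outside $[-1,M]$. It is 1-Lipschitz. Apply Lemma A.1 to $\Phi$ and every $g_p$ with $T=3(a+1)M/\eta$. The resulting error in $\Phi(\sum_pg_p(z_p))$ is at most $(a+1)/T\le\eta$ everywhere. ∎

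We now define the finite objects used in all our constructions. Fix $A\ge1$. A *ladder* for feature $i$ is a sequence $0=t_{i,0}<\dots<t_{i,q_i-1}\le A$ with $q_i\ge2$. The points $e^{-t_{i,k}}$ cut $(0,1]$ into intervals. Let $I_{i,k}$ be the one with right endpoint $e^{-t_{i,k}}$.

To *send* $\mathbf k=(k_1,\dots,k_m)$, set feature $i$ equal to $e^{-t_{i,k_i}}$. The *received* vector $\mathbf k'$ is defined by $e^{-t_{i,k_i}}w_{i,1}\in I_{i,k_i'}$. Its coordinates are independent, and

$$
\Pr(k_i'\ge j)=e^{-(t_{i,j}-t_{i,k_i})}\qquad(k_i\le j<q_i). \tag{2}
$$

A *scheme* consists of:

- a ladder for each feature;
- a code $v\mapsto\mathbf k(v)$ on the grid $\Omega_N=\{0,1/N,\dots,1-1/N\}^d$;
- a probability measure $K_{\mathbf k}$ on $[0,1]^n$ for each $\mathbf k$.

Write $a(v)$ for the feature vector that sends $\mathbf k(v)$, and $\mu_v=\mathbb E K_{\mathbf k'}$ for the resulting law. Put $Q=\prod_iq_i$. The scheme has *accuracy* $\varepsilon$ if $W_2(\mu_v,f_x)\le\varepsilon$ whenever $|x-v|_\infty\le1/N$.

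**Lemma A.3.** Consider a scheme of accuracy $\varepsilon$. Let $0<\delta\le1/2$ and $\eta=\delta^2e^{-A}/m$.

(a) There is a block $G$ of size at most $(Qe^A/\delta)^C$ such that the law of $G((a_iw_{i,k}))$ is within $C\delta$ of $\mu_v$ whenever $|a-a(v)|_\infty\le\eta$.

(b) For every $\nu$, some network of size at most $(NQe^A/\delta)^C$, with one block per module, has integrated error at most $\varepsilon+C\delta$.

*Proof.* (a) Put $R=\lceil1/\delta\rceil$. Round each $K_{\mathbf k}$ to a grid of $R^n$ points. Round the masses down to multiples of $R^{-n-2}$, and put the remaining mass at the origin. This changes $K_{\mathbf k}$ by at most $2\sqrt n\,\delta$ and gives the uniform law on a list of $R^{n+2}$ points $y_{\mathbf k,j}$.

Cut each $I_{1,k}$ into $R^{n+2}$ equal parts. Define $F(z)=y_{\mathbf k,j}$ when $z\in\prod_iI_{i,k_i}$ and $z_1$ lies in the $j$th part. This partition has $M=QR^{n+2}$ cells. Let $z_i=a_i(v)w_{i,1}$. Given $\mathbf k'$, the variable $z_1$ is uniform on $I_{1,k_1'}$. Hence the law of $F(z)$ is within $2\sqrt n\,\delta$ of $\mu_v$.

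Obtain $G$ from Lemma A.2 with tolerance $\delta^2e^{-A}/(2M)$, ignoring the inputs with $k>1$. There are at most $M$ breakpoints in total, and each $z_i$ has density at most $e^A$. So $G(z)$ is within the tolerance of $F(z)$ with probability at least $1-\delta^2$. Finally, the vectors $z$ for $a$ and $a(v)$ can be coupled to differ with probability at most $m\eta e^A=\delta^2$. The size bound follows since $m\le Q$.

(b) For $\theta\in[0,1)$ define $\bar x_p=N^{-1}\min\{\lfloor Nx_p+\theta\rfloor,N-1\}$. Then $|\bar x-x|_\infty\le1/N$. Call $x$ exceptional if one of its coordinates is within $\eta/(2dN)$ of a breakpoint of this map. For fixed $x$ and uniform $\theta$, this has probability at most $\eta$. Hence, for some $\theta$, the exceptional set has $\nu$-measure at most $\eta\le\delta^2$.

Let $\phi$ approximate $x\mapsto a(\bar x)$ by Lemma A.2 with tolerance $\eta/(2dN)$. Outside the exceptional set, (a) bounds the error by $\varepsilon+C\delta$. On that set it is at most $4\sqrt n$. ∎

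## B. Proof of the upper bounds in Theorem 2.1

### B.1 Three tools

For a function $V$ of $\mathbf k$, define

$$
\nabla_iV(\mathbf k)=\frac{V(\mathbf k+\mathbf e_i)-V(\mathbf k)}{\exp(t_{i,k_i+1}-t_{i,k_i})-1},
$$

with $\nabla_iV(\mathbf k)=0$ when $k_i=q_i-1$. Write $\nabla_S=\prod_{i\in S}\nabla_i$. The denominator is at least the gap $t_{i,k_i+1}-t_{i,k_i}$. The following is a discrete form of Eq. (1).

**Lemma B.1.** Let the $V(\mathbf k)$ be probability densities on $[0,1]^n$. Suppose that $V\ge1/(2L)$, and that $|\nabla_SV|\le2^{-m}/(2L)$ for every nonempty $S\subseteq\{1,\dots,m\}$. Then the $K_{\mathbf k}=\prod_i(I-\nabla_i)V(\mathbf k)$ are probability densities, and $\mathbb EK_{\mathbf k'}=V(\mathbf k)$ when $\mathbf k$ is sent.

*Proof.* Expanding the product gives $K\ge0$. Each $\nabla_SV$ has integral zero, so $K$ has integral one.

For one feature, let $\mathsf TK(k)=\mathbb EK_{k'}$ and $\rho=e^{-(t_{k+1}-t_k)}$. By Eq. (2),

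$$
\mathsf TK(k)=(1-\rho)K_k+\rho\,\mathsf TK(k+1),\qquad \mathsf TK(q-1)=K_{q-1}.
$$

Solving for $K$ gives $\mathsf T^{-1}=I-\nabla$. For $m$ independent features, take the tensor product. ∎

Second, Theorem 1 of Peyre (2018) states that

$$
W_2(\mu,\mu')\le2\sup\Big\{\Big|\int g\,d(\mu-\mu')\Big|:\int|\operatorname{grad}g|^2d\mu\le1\Big\}.
$$

With the Poincaré inequality on $[0,1]^n$, it gives, for probability densities $p,p'$,

$$
W_2(p,p')\le C\|p-p'\|_\infty\qquad\text{if }p\ge1/L. \tag{3}
$$

Third, every $f\in\mathcal H^s$ has a decomposition into functions $u_l(x,y)$, $l\ge0$, smooth in $x\in\mathbb R^d$, such that

$$
\Big|f-\sum_{l\le l_*}u_l\Big|\le C2^{-sl_*}\ \text{ on }\Omega,\qquad
|\partial_x^\beta u_l|\le C_\beta2^{l(|\beta|-s)},\qquad
\int u_l\,dy=\mathbf 1_{l=0}. \tag{4}
$$

To obtain it, extend $f-1$ in $x$ by higher-order reflection across the faces and a cutoff. The extension $\tilde f$ has $C^s$ norm at most $C$. Each of its values is a finite linear combination of values of $f-1$, so its integral in $y$ is zero. Choose $\varrho\in C_c^\infty(\mathbb R^d)$ with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Put $f_l=1+\tilde f*2^{ld}\varrho(2^l\cdot)$, $u_0=f_0$ and $u_l=f_l-f_{l-1}$. Taylor's formula gives Eq. (4).

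### B.2 Proof of part (iii)

Use $d$ features, the ladders $t_k=Ak/N$ for $0\le k<N$, and the code $\mathbf k(v)=Nv$. Let $V(\mathbf k)=f(\mathbf k/N,\cdot)$. Since $s\ge d$, a mixed difference in the directions $S$ is at most $CN^{-|S|}$. Hence $|\nabla_SV|\le CA^{-|S|}$.

For a large constant $A$, Lemma B.1 gives a scheme with $\mu_v=f_v$. By Eq. (3), its accuracy is $C/N$. Lemma A.3 with $\delta=1/N$ gives error $C/N$ and size $N^C$. ∎

### B.3 The digit code

Let $\lambda=m/d$, let $r$ be a positive multiple of $d$, and put $N=2^{\lambda r}$. A point $v\in\Omega_N$ has $mr$ binary digits. List the first digits of its $d$ coordinates, then the second digits, and so on. Deal this list cyclically to the $m$ features. Feature $i$ receives $r$ digits, which we read as the binary expansion of $k_i\in\{0,\dots,2^r-1\}$, most significant first. This defines a bijection $v\mapsto\mathbf k(v)$.

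The $j$th digit of feature $i$ has position $(j-1)m+i$ in the list, so its weight in $v$ is at most $2^{-\lambda(j-1)}$. Let $X_i^j(k_i)\in\mathbb R^d$ be the contribution to $v$ of the first $j$ digits of $k_i$. Put $X^j(\mathbf k)=\sum_iX_i^j(k_i)$. Then

$$
X^r(\mathbf k(v))=v,\qquad|X^j(\mathbf k(v))-v|\le C2^{-\lambda j}. \tag{5}
$$

Say that $k\ne k'$ *split at level* $j$ if their first differing digit is the $j$th. In that case, for every $j'$,

$$
|X_i^{j'}(k)-X_i^{j'}(k')|\le C2^{-\lambda j}\,\mathbf 1_{j\le j'}. \tag{6}
$$

Exactly $2^{j-1}$ consecutive pairs $(k,k+1)$ split at level $j$. We specify a ladder by assigning a gap $t_{k+1}-t_k$ to each level.

### B.4 Proof of the upper bound in part (i)

Assign the gap $(2\lambda+1)(r-j+1)$ to level $j$. The ladder has length at most $A=(2\lambda+1)2^{r+1}$. Put $K_{\mathbf k}=f_{X^r(\mathbf k)}$.

If $k_i$ and $k_i'$ split at level $j$, then so does some consecutive pair between them. By Eq. (2), this event has probability at most $e^{-(2\lambda+1)(r-j+1)}$. Convexity and Eq. (6) give

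$$
W_2^2(\mu_v,f_v)\le L^2\,\mathbb E|X^r(\mathbf k')-v|^2\le C\sum_{j=1}^r2^{-2\lambda j}e^{-(2\lambda+1)(r-j+1)}\le C2^{-2\lambda r}.
$$

Lemma A.3 with $\delta=1/N$ gives error $C2^{-\lambda r}$ and size $\exp(C2^r)$. Take the largest admissible $r$ for which this size is at most $B$. Then $2^r\asymp\log B$. ∎

### B.5 Proof of the upper bound in part (ii)

The idea is to evaluate each scale $u_l$ using only as many digits as that scale needs.

Let $l_*$ be large and $\gamma=2^{-sl_*}$. For $0\le l\le l_*$, put

$$
H_l=2^{-l},\qquad\rho_l=\gamma H_l^{1-s}.
$$

The numbers $\rho_l$ lie between $\rho_0=\gamma$ and $\rho_{l_*}=\gamma^{1/s}$. Let $j_l$ be the least integer with $2^{-\lambda j_l}\le\rho_l$. Let $r$ be the least multiple of $d$ with $r\ge\max_lj_l$. Then $r\le Cl_*$ and $N^{-\min(s,1)}\le\gamma$.

Use the digit code with gap $A2^{-j}/r$ at level $j$, where $A$ is chosen below. The ladder has length $A/2$. Define

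$$
V(\mathbf k)=\sum_{l=0}^{l_*}u_l\big(X^{j_l}(\mathbf k),\cdot\big).
$$

By Eqs. (4) and (5), replacing $X^{j_l}(\mathbf k(v))$ by $v$ changes the $l$th term by at most $CH_l^{s-1}\rho_l=C\gamma$. Hence

$$
\|V(\mathbf k(v))-f(x,\cdot)\|_\infty\le Cl_*\gamma\qquad\text{when }|x-v|_\infty\le1/N. \tag{7}
$$

For large $l_*$, each $V(\mathbf k)$ is therefore a probability density bounded below by $1/(2L)$.

We next bound $\nabla_SV$ for nonempty $S$. For $i\in S$, let $(k_i,k_i+1)$ split at level $j(i)$. Since $X^{j_l}$ is a sum over the features, the mixed difference of the $l$th term is an iterated difference of $u_l$ along fixed vectors, whose lengths are bounded by Eq. (6). It vanishes unless every $j(i)\le j_l$. Otherwise it is at most

$$
CH_l^s\prod_{i\in S}\min\{1,2^{-\lambda j(i)}/H_l\}.
$$

Here we use a derivative bound from Eq. (4) for the increments with $2^{-\lambda j(i)}\le H_l$, and the triangle inequality for the others. Dividing by the gaps gives

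$$
|\nabla_SV|\le C\sum_{l\le l_*}H_l^s\Big(\frac{r\Theta_l}{A}\Big)^{|S|},\qquad
\Theta_l=\max_{j\le j_l}2^j\min\{1,2^{-\lambda j}/H_l\}.
$$

We claim that $H_l^s\Theta_l^m\le C\gamma^{-\kappa}$.

- Suppose $m\ge d$, so that $s<d$. The inequality $\min\{1,t\}\le t^{1/\lambda}$ gives $\Theta_l\le H_l^{-1/\lambda}$. Hence $H_l^s\Theta_l^m\le H_l^{s-d}\le\gamma^{1-d/s}$.
- Suppose $m<d$. Then $\Theta_l\le2^{(1-\lambda)j_l}/H_l\le2\rho_l^{1-1/\lambda}/H_l$, so $H_l^s\Theta_l^m\le2^mH_l^{s-m}\rho_l^{m-d}$. The expression $H_l^{s-m}\rho_l^{m-d}$ is monotone in $l$. Its endpoint values are $\gamma^{m-d}$ and $\gamma^{1-d/s}$.

This proves the claim. Since $H_l^s\le H_l^{s|S|/m}$, we obtain

$$
|\nabla_SV|\le Cl_*\big(r\gamma^{-\kappa/m}/A\big)^{|S|}.
$$

Take $A=C_1l_*^2\gamma^{-\kappa/m}$ with $C_1$ large. Lemma B.1 then gives a scheme with $\mu_v=V(\mathbf k(v))$. By Eqs. (3) and (7), its accuracy is $Cl_*\gamma$.

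Lemma A.3 with $\delta=\gamma$ gives error $Cl_*\gamma$ and size $\exp(Cl_*^2\gamma^{-\kappa/m})$. Choose the largest $l_*$ for which this size is at most $B$. Then $l_*\asymp\log\log B$ and $\gamma\le C(l_*^2/\log B)^{m/\kappa}$. ∎

## C. Proof of the lower bounds in Theorem 2.1

Let $\nu$ be Lebesgue measure, and let $\|\cdot\|$ denote the total variation norm of a signed measure.

An edge function of size $B$ is bounded by $2B^2$ and is $B^3$-Lipschitz. Hence a number $\Lambda=B^{C_0}$, with $C_0=C_0(d,n,b_0)$, bounds both $\sup|\phi|$ and the Lipschitz constant of every realization of $G$. In this appendix, put

$$
A=2\log(\sqrt n\,B^2\Lambda)\asymp\log B .
$$

Replace each feature of absolute value less than $e^{-A/2}$ by zero. There are at most $B$ features, so the output changes by at most $1/B$. Call the resulting feature vector $a(x)$, padded with zeros to length $m$, and call the resulting output law $\tilde f_x$. Each $a_i(x)$ lies in

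$$
\mathcal A=\{0\}\cup\{a:e^{-A/2}\le|a|\le e^{A/2}\}.
$$

For a scalar $a$, let $P_a$ be the law of $(aw_1,\dots,aw_n)$. For a vector $a$, let $P_a$ be the product of these laws. Then $\tilde f_x=\mathsf GP_{a(x)}$, where $\mathsf G$ is the Markov operator of the second module. It is linear and positive, and it does not increase $\|\cdot\|$.

For $0<h\le1$, let $R_h$ round $\log|a|$ up to a multiple of $h$, keeping the sign and fixing $0$. On vectors it acts coordinatewise. For $a\ne0$, the law $P_a$ is uniform on a cube of side $|a|$ with a vertex at the origin. Therefore, for scalar $a$,

$$
|R_h\mathcal A|\le7A/h,\qquad P_a\le e^{nh}P_{R_ha},\qquad\|P_a-P_{R_ha}\|\le2nh. \tag{8}
$$

If a network has integrated error $\varepsilon_0$, put $\varepsilon=2\varepsilon_0+1/B$. By Markov's inequality, the set $\Omega'=\{x:W_1(\tilde f_x,f_x)\le\varepsilon\}$ has measure at least $1/2$.

### C.1 Lipschitz fields

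Let $y_p(t)=\frac{p-1+t}{d}\,\mathbf e_1$ and $f_x=\frac1d\sum_{p=1}^d\delta_{y_p(x_p)}$. This field belongs to $\mathcal L$. Let $D_p(t)$ be the closed ball of radius $2d\varepsilon$ around $y_p(t)$.

For $x\in\Omega'$, an optimal coupling moves mass at most $1/(2d)$ farther than $2d\varepsilon$. Thus $\tilde f_x(D_p(x_p))\ge1/(2d)$ for each $p$. Any fixed point belongs to $D_p(t)$ for a set of $t$ of length at most $4d^2\varepsilon$. By Eq. (8) with $h=1$,

$$
\begin{aligned}
\tfrac12(2d)^{-d}&\le\int_\Omega\prod_p\tilde f_x(D_p(x_p))\,dx\\
&\le e^{mnd}\sum_{b\in(R_1\mathcal A)^m}\prod_p\int_0^1(\mathsf GP_b)(D_p(t))\,dt
\le(7e^{nd}A)^m(4d^2\varepsilon)^d .
\end{aligned}
$$

Consequently, with constants independent of $m$,

$$
2\mathcal E(\mathcal L;m,B)+1/B\ge c\,(C\log B)^{-m/d}. \tag{9}
$$

This proves the lower bound in part (i). ∎

### C.2 Smooth densities with $m<d$

For integers $1\le j\le J$, define on $\mathbb R^n$

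$$
\psi_j(y)=\sin(2\pi Jy_1)\,\mathbf 1\{j-1\le Jy_1<j\},\qquad g_j=\frac{\psi_j}{2\pi J}.
$$

On $[0,1]^n$ we have $\int g_j=0$ and $\int g_j\psi_{j'}=\delta_{jj'}/(4\pi J^2)$. Every sum $\sum_j\pm g_j$ is 1-Lipschitz and bounded by $1/(2\pi J)$. So for probability measures $\mu,\mu'$ and a signed measure $\omega$,

$$
\sum_j\Big|\int g_j\,d(\mu-\mu')\Big|\le W_1(\mu,\mu'),\qquad
\sum_j\Big|\int g_j\,d\omega\Big|\le\frac{\|\omega\|}{2\pi J}. \tag{10}
$$

Take $J=d$ and

$$
f(x,y)=1+c_0\sum_{p=1}^dx_p\psi_p(y). \tag{11}
$$

For small $c_0$, this field lies in $\mathcal H^s$, and also in $\mathcal L$ by Eq. (3). It satisfies $\int g_p\,df_x=c_0x_p/(4\pi d^2)$.

We may assume $\varepsilon\le1$. If $x,x'\in\Omega'$ have $R_\varepsilon a(x)=R_\varepsilon a(x')$, then $\|\tilde f_x-\tilde f_{x'}\|\le4mn\varepsilon$. Equation (10) then gives $|x-x'|_\infty\le C\varepsilon$. Comparing volumes yields $\frac12\le(7A/\varepsilon)^m(C\varepsilon)^d$. Thus, for $m<d$ and large $B$,

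$$
\mathcal E(\mathcal H^s;m,B)\ge c(\log B)^{-m/(d-m)}. \tag{12}
$$

### C.3 Smooth densities with $s<d$

**Step 1: the received laws lie near a small linear space.** We use Smolyak's (1963) construction. For $a\in\mathcal A$, put

$$
\Delta_0(a)=P_{R_1a},\qquad\Delta_j(a)=P_{R_{2^{-j}}a}-P_{R_{2^{1-j}}a}\quad(j\ge1).
$$

The two roundings differ by at most $2^{-j}$ on the logarithmic scale, so $\|\Delta_j(a)\|\le2n2^{-j}$. The roundings are nested, so $\Delta_j(a)$ is determined by $R_{2^{-j}}a$. It therefore takes at most $7A2^j$ values.

For $a\in\mathcal A^m$, we have $P_a=\sum_{\mathbf j\in\mathbb N_0^m}\bigotimes_i\Delta_{j_i}(a_i)$. Let $P_a^r$ be the partial sum over $j_1+\dots+j_m\le r$. It takes at most $(7A2^r)^m$ values. Let $\mathcal V$ be their linear span, which does not depend on the network. For $0<\vartheta\le1$, the inequality $\sum_{j\ge0}2^{-\vartheta j}\le2/\vartheta$ gives

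$$
\dim\mathcal V\le D:=(14A/\vartheta)^m2^{(1+\vartheta)r},\qquad
\|P_a-P_a^r\|\le\xi:=(4n/\vartheta)^m2^{-(1-\vartheta)r}.
$$

**Step 2: a family of targets.** Choose a smooth function $0\le b\le1$ supported in $(0,1)^d$, with $b=1$ on $[1/4,3/4]^d$. For an integer $N$, put

$$
M=N^d,\qquad J=\lceil5m\log_2(7A2^r)\rceil .
$$

For a sign array $\sigma=(\sigma_{kj})$, indexed by $k\in\{0,\dots,N-1\}^d$ and $1\le j\le J$, define

$$
f^\sigma(x,y)=1+c_0N^{-s}\sum_{k,j}\sigma_{kj}\,b(Nx-k)\,\psi_j(y).
$$

The terms have disjoint supports. Thus $f^\sigma\in\mathcal H^s$ for a small $c_0=c_0(d,s)$. On the cube $Q_k=(k+[1/4,3/4]^d)/N$,

$$
\int g_j\,df_x^\sigma=\sigma_{kj}\zeta,\qquad\zeta=\frac{c_0N^{-s}}{4\pi J^2}.
$$

**Step 3: counting.** We prove the implication

$$
D\le\frac{N^d}{20}\ \text{ and }\ \xi\le\frac{c_0N^{-s}}{40}
\quad\Longrightarrow\quad
2^d\mathcal E(\mathcal H^s;m,B)+\frac1B\ge\frac{c_0N^{-s}}{80\pi J}. \tag{13}
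$$

The last quantity equals $J\zeta/20$. Suppose the conclusion fails. Then every $f^\sigma$ has a network whose error $\varepsilon_0$ satisfies $2^d\varepsilon_0+1/B<J\zeta/20$.

For that network, choose $x_k\in Q_k$ at which $W_1(\hat f_x,f_x^\sigma)$ is at most its average over $Q_k$. Put

$$
v_{kj}=\int g_j\,d\big(\mathsf GP^r_{a(x_k)}\big).
$$

Each $Q_k$ has volume $2^{-d}/M$. By Eq. (10),

$$
\frac1M\sum_{k,j}|v_{kj}-\sigma_{kj}\zeta|\le2^d\varepsilon_0+\frac1B+\frac{\xi}{2\pi J}\le\frac{J\zeta}{10}.
$$

So the sign array of $v$, counting zero as negative, differs from $\sigma$ in at most $MJ/10$ places.

We count the sign arrays that all networks together can produce. The list $(P^r_{a(x_k)})_k$ has at most $(7A2^r)^{mM}$ possible values. Fix this list. Each column $(v_{kj})_k$ is obtained by applying a linear functional on $\mathcal V$ to it, so it lies in a fixed subspace of $\mathbb R^M$ of dimension at most $M/20$.

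A subspace of dimension $D'$ has at most $\sum_{i\le D'}\binom Mi$ sign patterns (Sauer, 1972; Dudley, 1978). By the binary entropy bound, each column therefore has at most $2^{0.29M}$ patterns. By the same bound, at most $2^{0.47MJ}$ arrays lie within $MJ/10$ changes of a given array. Since every $\sigma$ must occur,

$$
2^{MJ}\le(7A2^r)^{mM}\,2^{0.76MJ}\le2^{0.96MJ}.
$$

This contradiction proves Eq. (13).

**Step 4: choice of parameters.** Let $m$ be fixed and $s<d$. Take

$$
\vartheta=1/r,\qquad r=\big\lceil\log_2\big(C_1N^s(\log N)^m\big)\big\rceil,\qquad
N=\Big\lceil\big(C_2A^m(\log A)^{2m}\big)^{1/(d-s)}\Big\rceil .
$$

Then $\xi=2(4nr)^m2^{-r}$ and $D=2(14Ar)^m2^r$. Choosing first $C_1$ and then $C_2$ large makes both hypotheses of Eq. (13) hold for large $B$. Also $J\le C\log A$. Hence

$$
\mathcal E(\mathcal H^s;m,B)\ge(\log B)^{-m/(d/s-1)}(\log\log B)^{-C}.
$$

Together with Eq. (12), this proves the lower bound in part (ii) and completes the proof of Theorem 2.1. ∎

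## D. Proof of Theorem 2.2

All constants in this appendix are independent of $m$. The case $s\ge d$ follows from Theorem 2.1(ii) for $m<d$ and Theorem 2.1(iii) for $m=d$. We treat the other two cases.

**Lower bounds.** Let $B=\varepsilon^{-\alpha}$. For $\mathcal L$, Eq. (9) shows that error $\varepsilon$ requires $3\varepsilon\ge c(C\alpha\tau)^{-m/d}$. Thus $m\ge(d-o(1))\tau/\log\tau$.

For $\mathcal H^s$, fix $0<\beta<d/s-1$ and let $m=\lfloor\beta\tau/\log\tau\rfloor$. Choose a fixed $\vartheta>0$ with $\beta+(1+\vartheta)^2<(1-\vartheta)d/s$. In Appendix C.3, take

$$
N=\lceil\varepsilon^{-(1-\vartheta)/s}\rceil,\qquad r=\lceil(1+\vartheta)\log_2(1/\varepsilon)\rceil .
$$

Then $D=\varepsilon^{-\beta-(1+\vartheta)^2+o(1)}$, $\xi=\varepsilon^{1-\vartheta^2+o(1)}$ and $J=O(\tau^2)$. Equation (13) applies and gives $\mathcal E\ge\varepsilon^{1-\vartheta+o(1)}>\varepsilon$ for small $\varepsilon$. Since $\mathcal E$ is nonincreasing in $m$, the lower bound follows.

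**Sending a message.** Fix $\beta>0$. We show that $m'=(\beta+o(1))\tau/\log\tau$ features can send one of $C\varepsilon^{-\beta}$ messages with error probability at most $\varepsilon^2$.

Use ladders with constant gap $g=(\log\tau)^2$ and $q=\lfloor\tau/g\rfloor$ points. Their length is at most $\tau$. By Eq. (2), the symbols are misread independently, each with probability at most $e^{-g}$. Put $h=\lceil3\tau/g\rceil$. If $m'\le\tau$, the probability of at least $h$ misread symbols is at most $2^{m'}e^{-3\tau}\le\varepsilon^2$.

Greedy selection (Gilbert, 1952) gives at least $q^{m'}/(2^{m'}q^{2h})$ words at mutual Hamming distance greater than $2h$. Since $h\log q=o(\tau)$ and $\log q\sim\log\tau$, an $m'$ of the stated form gives enough words. Decode to the nearest word. Note that $q^{m'}=\varepsilon^{-\beta-o(1)}$.

**Upper bound for $\mathcal L$.** Take $N=\lceil1/\varepsilon\rceil$ and send the grid point $v$ as the message, with $\beta=d$. Let $K_{\mathbf k'}$ be the target law at the decoded point. This scheme has accuracy $C\varepsilon$.

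**Upper bound for $\mathcal H^s$, $s<d$.** Let $l_*$ be the least integer with $2^{-sl_*}\le\varepsilon$. Put

$$
N_0=\lceil2^{l_*(1-s/d)}\rceil,\qquad N_1=\lceil\varepsilon^{-1/\min(s,1)}\rceil,\qquad N=N_0N_1 .
$$

Write $v=(N_1\mathbf z+\mathbf k)/N$, with $\mathbf z\in\{0,\dots,N_0-1\}^d$ and $\mathbf k\in\{0,\dots,N_1-1\}^d$. Send $\mathbf z$ as the message, with $\beta=d/s-1$. Send $\mathbf k$ on $d$ further features with ladders $t_k=A_0k/N_1$.

For each $\mathbf z$, put $V_{\mathbf z}(\mathbf k)=\sum_{l\le l_*}u_l(v,\cdot)$. By Eq. (4), this is within $C\varepsilon$ of $f(v,\cdot)$. For nonempty $S\subseteq\{1,\dots,d\}$,

$$
|\nabla_SV_{\mathbf z}|\le C\sum_{l\le l_*}2^{-ls}\Big(\frac{2^l}{N_0A_0}\Big)^{|S|}
\le C\sum_{l\le l_*}\Big(\frac{2^{l(1-s/d)}}{N_0A_0}\Big)^{|S|}\le CA_0^{-|S|}.
$$

For a large constant $A_0$, Lemma B.1 applies to these $d$ features. Use the measures $K$ that it provides for the decoded value of $\mathbf z$. The two groups of features have independent noise, so the output has law $V_{\mathbf z}(\mathbf k)$ conditionally on correct decoding. By Eq. (3), the scheme has accuracy $C\varepsilon$.

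In both schemes, $N$, $Q$ and $e^A$ are bounded by fixed powers of $1/\varepsilon$. Lemma A.3 with $\delta=\varepsilon$ gives networks of polynomial size and error $C\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/C$ completes the proof. ∎

## E. Proof of Theorem 2.3

Let $m<d$, and consider the field in Eq. (11). By the Borsuk–Ulam theorem, the continuous map $\phi$ takes the same value at two antipodal points $x,x'$ of the sphere inscribed in $\Omega$. Hence $\hat f_x=\hat f_{x'}$. Since $|x-x'|=1$, Eq. (10) gives $W_2(f_x,f_{x'})\ge c_0/(4\pi d^2)$. The error at one of the two points is at least half of this.

Let $m=d$. Use the ladders $t_k=Ak/N$ and the code $\mathbf k(v)=Nv$.

- For $\mathcal H^s$ with $s\ge d$, Appendix B.2 gives accuracy $C/N$ with $A$ constant.
- For $\mathcal L$, take $K_{\mathbf k}=f_{\mathbf k/N}$. Each $A(k_p'-k_p)/N$ is bounded by a standard exponential variable. Thus $W_2^2(\mu_v,f_v)\le2dL^2/A^2$, and the accuracy is $C(1/A+1/N)$.

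Given $\delta$, let $\eta=\delta^2e^{-A}/d$ and $N=\lceil2A/\eta\rceil$. Apply Lemma A.1 to compactly supported Lipschitz extensions of $e^{-At}$ and of the identity on $[0,1]$. This gives a block $\phi$ of size $(A/\eta)^C$ with $|\phi_p(x)-e^{-Ax_p}|\le\eta/2$ on all of $\Omega$.

Whenever $|x-v|_\infty\le1/N$, we then have $|\phi(x)-a(v)|_\infty\le\eta$. So Lemma A.3(a) applies at every $x$, with a network of size $(e^A/\delta)^C$. For $\mathcal H^s$, this gives uniform error $C\delta$ and size $\delta^{-C}$. For $\mathcal L$, the choice $\delta=1/A$ gives uniform error $C/A$ and size $e^{CA}$. ∎
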